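# The exact step size condition for vanishing residuals of the proximal algorithm in CAT(−1) spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the proximal algorithm defined by tangent space products for solvable equilibrium problems in complete CAT(−1) spaces. The bifunction is assumed to be monotone, to be convex in its second variable, and to have resolvents. For every sequence of step sizes $\lambda_k$, and a fixed bound on the initial distance to a solution, the worst residual after $n$ steps has the exact order $\big(\sum_{k\le n}\lambda_k^2(\lambda_1+\dots+\lambda_k)^2\big)^{-1/4}$. Whenever this series converges, we construct a Lipschitz concave-convex bifunction on the real Hilbert ball for which the residual stays bounded away from zero. For certain step sizes, no such example exists in any finite dimensional real hyperbolic space.

2020 *Mathematics Subject Classification.* 90C33, 65K15, 47H05, 53C23.

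*Key words and phrases.* Equilibrium problems, proximal algorithm, lower bounds, CAT(−1) spaces.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of an Hadamard space $(X,d)$ and let $F:K\times K\to\mathbb R$. The *equilibrium problem* of Blum and Oettli [3] asks for a point

$$p\in K\ \text{ with }\ F(p,y)\ge0\ \text{ for all }y\in K.\tag{1.1}$$

We write $E(K,F)$ for the set of solutions. It is the zero set of the *residual*

$$\operatorname{res}(x):=\inf\{\varepsilon\ge0: F(x,y)\ge-\varepsilon\, d(x,y)\text{ for all }y\in K\}\in[0,\infty].$$

The proximal algorithm of Martinet [19] and Rockafellar [20] applies resolvents with step sizes $\lambda_n>0$ to produce a sequence $\{x_n\}$. Throughout the paper we put

$$v_n=\frac{d(x_{n-1},x_n)}{\lambda_n},\qquad t_n=\sum_{k\le n}\lambda_k,\qquad S_n=\sum_{k\le n}\lambda_k^2,\qquad Q_n=\sum_{k\le n}\lambda_k^2t_k^2 .$$

For monotone problems one has $v_{n+1}\le\operatorname{res}(x_n)\le v_n$. Thus the residual decides whether, and when, the usual stopping test $v_n\le\varepsilon$ is met.

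In Hilbert spaces, the argument of Brézis and Lions [4] gives

$$v_n\le R/\sqrt{S_n}\tag{1.2}$$

when a solution lies within distance $R$ of $x_0$. Plane rotations show that this order is optimal, and Gu and Yang [10] found the best constant for equal steps.

In Hadamard spaces, the algorithm was developed for convex functions in [1], and for monotone bifunctions that are convex in the second variable in [12, 17]. Monotone vector fields and saddle functions are treated in [6, 14]. Inuwa, Chaipunya, Kumam and Salisu [11] defined the resolvent of a bifunction through the tangent space product of [7], and proved $\Delta$-convergence under the condition $\inf_n\lambda_n>0$. That condition enters their proof only to ensure that $v_n\to0$. The work of Leuştean, Nicolae and Sipoş [18] yields (1.2) in every Hadamard space, so $S_n\to\infty$ is already enough. We know of no published improvement of this criterion in negative curvature.

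We determine how far the step size condition can be weakened when $X$ is CAT(−1) and $F$ is also convex in its second variable. For fixed $R$ and arbitrary step sizes, the worst residual has order $Q_n^{-1/4}$. The residual tends to zero for all such problems if and only if $Q_n\to\infty$. For $\lambda_n=n^{-a}$ this means $a\le3/4$, against $a\le 1/2$ in Hilbert spaces. Unlike the Hilbert space criterion, this one depends on the order in which the steps are taken.

The main construction is a spiral in the real Hilbert ball. Its frequency increases as its radius shrinks, so it approaches a solution with almost no loss of speed. Infinite dimension cannot be avoided in general: in finite dimensional real hyperbolic spaces, we show that $\sum\lambda_n^{4/3}=\infty$ forces the residual to vanish.

Section 2 collects the tools. Section 3 contains the construction, the matching upper bound and the finite dimensional result.

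## 2. Preliminaries

We refer to [2, 5] for CAT(0) and CAT(−1) spaces and for $\Delta$-convergence. For points $x,y,z$ of an Hadamard space, the tangent space product is

$$G_z[x,y]:=d(z,x)\,d(z,y)\cos\angle_z(x,y),$$

where $\angle_z$ is the Alexandrov angle. It is zero if $z\in\{x,y\}$. We use the standard inequalities

$$2G_z[x,y]\ge d^2(z,x)+d^2(z,y)-d^2(x,y),\tag{2.3}$$

$$d^2(x,y')+d^2(x',y)\le d^2(x,y)+d^2(x',y')+2d(x,x')d(y,y').\tag{2.4}$$

We also use the (CN) inequality, which says that $d^2(x(s),y)-s^2$ is convex along each unit speed geodesic $x(s)$.

**Definition 2.1.** A bifunction $F:K\times K\to\mathbb R$ is *admissible* if the following hold.

- (F1) $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$ for all $x,y\in K$.
- (F2) $F(x,\cdot)$ is convex for every $x\in K$.
- (F3) For all $x\in K$ and $\lambda>0$ there is $z\in K$ such that

$$\lambda F(z,y)\ge G_z[x,y]\quad\text{for all }y\in K.\tag{2.5}$$

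The point $z$ is unique by Lemma 2.1 below. It is the resolvent $J_{\lambda F}(x)$ of [11], which we abbreviate to $J_\lambda x$. By (2.3),

$$2\lambda F(z,y)\ge d^2(z,y)-d^2(x,y)+d^2(x,z)\qquad(z=J_\lambda x,\ y\in K).\tag{2.6}$$

From now on $F$ is admissible unless stated otherwise.

**Lemma 2.1.** *If $x'=J_\lambda x$ and $y'=J_\lambda y$, then*

1. $d^2(x',y')+\big(d(x,x')-d(y,y')\big)^2\le d^2(x,y)$;
2. $\operatorname{res}(x')\le d(x,x')/\lambda\le\operatorname{res}(x)$.

*Proof.* For (1), add the bounds (2.6) for $F(x',y')$ and $F(y',x')$, and use (F1) and (2.4). The first inequality in (2) follows from (2.5). For the second, note that $d^2(x,x')\le\lambda F(x',x)\le-\lambda F(x,x')$. □

A *proximal sequence* is given by $x_0\in K$ and $x_n=J_{\lambda_n}x_{n-1}$. By Lemma 2.1, $\{v_n\}$ is nonincreasing. We denote by $x(t)$ the polygon with $x(t_n)=x_n$ that is a geodesic of speed $v_n$ on $[t_{n-1},t_n]$.

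Let $\{y_j\}$ be a second proximal sequence, with steps $\mu_j$, and put $a_{ij}=d^2(x_i,y_j)$. Then (2.6) and (F1) give

$$\mathcal La_{ij}:=\frac{a_{i-1,j}-a_{ij}}{\lambda_i}+\frac{a_{i,j-1}-a_{ij}}{\mu_j}\ \ge\ \frac{d^2(x_{i-1},x_i)}{\lambda_i}+\frac{d^2(y_{j-1},y_j)}{\mu_j}.\tag{2.7}$$

We also need the following analogue of Peetre's $K$-functional:

$$\Phi(x,h):=\inf_{z\in K}\{d(x,z)+h\operatorname{res}(z)\}\qquad(h>0).$$

It is $1$-Lipschitz in $x$ and nondecreasing in $h$. By Lemma 2.1, $\Phi(J_\lambda x,h)\le\Phi(x,h)$. In particular, $\Phi(x_n,h)\le R$ if a solution lies within distance $R$ of $x_0$.

Part (1) of the next lemma therefore contains (1.2). Part (3) is a form of Kobayashi's inequality [13].

**Lemma 2.2.** *Let $\{x_n\}$ and $\{y_j\}$ be proximal sequences as above.*

1. *If $m<n$ and $h^2\le S_n-S_m$, then $hv_n\le\Phi(x_m,h)$.*
2. *$d(x_m,x(t_m+h))\le2\Phi(x_m,h)$ whenever $x(t_m+h)$ is defined.*
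3. *If $y_0=x_0$, $\sum_{j\le N}\mu_j=t_n$, $S_n\le h^2$ and $\sum_{j\le N}\mu_j^2\le h^2$, then $d(x_n,y_N)\le2\Phi(x_0,h)$.*

*Proof.* Fix $z\in K$ with $w=\operatorname{res}(z)<\infty$. Start a polygon from $z$ at time $t_m$, with steps $\lambda_{m+1},\lambda_{m+2},\dots$. Its speed is at most $w$. By Lemma 2.1 and convexity of the metric, it stays within $d(x_m,z)$ of $x(t)$. This gives (2). Summing Lemma 2.1(1) gives $(v_n-w)_+^2(S_n-S_m)\le d^2(x_m,z)$, and hence (1).

For (3), restart both sequences from $z$ and let $a_{ij}$ be their squared distances. Put $b_{ij}=w^2[(t_i-t'_j)^2+S_i+S_j']$, where primes refer to the steps $\mu_j$. Then $\mathcal Lb=0\le\mathcal La$, and $a_{ij}\le b_{ij}$ when $ij=0$. Induction on $i+j$ gives $a\le b$. For the original sequences, nonexpansiveness now gives $d(x_n,y_N)\le2d(x_0,z)+\sqrt2\,hw$. □

**Lemma 2.3.** *Let $y,p,q$ be points of a CAT(−1) space such that $a=d(y,p)$, $b=d(y,q)$ and $c=d(p,q)$ are at most $\Lambda$. Let $m$ be the midpoint of $[p,q]$ and put*

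$$D(y;p,q):=\tfrac12(a^2+b^2)-\tfrac14c^2-d^2(y,m).$$

*Then $(a+b+c)(b+c-a)(a+c-b)(a+b-c)\le48\cosh^2\!\Lambda\cdot D(y;p,q)$.*

*Proof.* Put $A=(a^2+b^2)/2$, $B=(a^2-b^2)/2$ and $M=\sqrt{A-c^2/4}$. The product on the left equals $4(M^2c^2-B^2)\ge0$. Let $g(s)=\cosh\sqrt s$. The CAT(−1) inequality and the addition formula give

$$2\cosh\tfrac c2\cosh d(y,m)\le g(A+B)+g(A-B),\qquad 2\cosh\tfrac c2\cosh M=g(A+Mc)+g(A-Mc).$$

Since $g(s)-s^2/24$ is convex on $[0,\infty)$, we get

$$2\cosh\tfrac c2\,\big[g(M^2)-g(d^2(y,m))\big]\ge\tfrac1{12}(M^2c^2-B^2).$$

Finally, $g'\le\frac12\cosh\Lambda$ on $[0,\Lambda^2]$. □

The *real Hilbert ball* $\mathbb B$ is the open unit ball of a real Hilbert space with the Klein metric

$$\cosh d(x,y)=\gamma(x)\gamma(y)(1-\langle x,y\rangle),\qquad\gamma(x)=(1-|x|^2)^{-1/2}.$$

It is a complete CAT(−1) space whose geodesics are straight segments. In finite dimension it is the real hyperbolic space. We write $\langle\cdot,\cdot\rangle_x$ and $|\cdot|_x$ for its Riemannian product and norm, so that $G_x[y,z]=\langle\log_xy,\log_xz\rangle_x$. If $|x|,|y|\le\frac12$, then

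$$|u|\le|u|_x\le\tfrac43|u|,\qquad |u|_y=|u|_x\big(1+O(|x-y|)\big).$$

Differentiating the distance formula gives, with $d=d(x,y)$,

$$\langle u,\log_xy\rangle_x=\frac{d}{\sinh d}\,\gamma(x)\gamma(y)\,\langle\hat u,y-x\rangle,\qquad \hat u:=u+\gamma(x)^2\langle x,u\rangle x.\tag{2.8}$$

The correspondence $u\mapsto\hat u$ is the infinitesimal Pogorelov map of rigidity theory.

The function in (2.8) is not convex in $y$ in general (compare [16]). We replace it by the distance to a half-space. Distance functions are used in a similar way in [8].

**Lemma 2.4.** *Let $x\in\mathbb B$, $v=|u|_x>0$ and $\kappa>0$. Put $g(y)=\langle u,\log_xy\rangle_x$, and let $\Gamma$ be the geodesic line through $x$ in the direction $u$. There is a convex $v$-Lipschitz function $f\ge g$ on $\mathbb B$, with $f(x)=0$, such that*

$$f(y)\le g(y)+Cv\big(\kappa+d(x,y)\big)d^2(y,\Gamma)$$

*whenever $d(x,y)\le1$ and $|g(y)|\le v\kappa/2$. The constant $C$ is absolute.*

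*Proof.* Parametrize $\Gamma$ so that $\Gamma(0)=x$ and $\Gamma'(0)=u/v$. Let $\Pi$ be the closed half-space, not containing $x$, whose boundary is orthogonal to $\Gamma$ at $\Gamma(-\kappa)$. The function $f=v(d(\cdot,\Pi)-\kappa)$ is convex and $v$-Lipschitz. It vanishes at $x$ and has gradient $u$ there, so $f\ge g$.

Let $\Gamma(s)$ be the point of $\Gamma$ nearest to $y$. Put $b=d(y,\Gamma)$ and $d=d(x,y)$, and write $g(y)=vd\cos\alpha$ with $\alpha\in[0,\pi]$. Hyperbolic trigonometry gives

$$\tanh s=\tanh d\cos\alpha,\qquad \sinh b=\sinh d\sin\alpha,\qquad\cosh b\sinh s=\sinh d\cos\alpha .$$

Thus $|s|\le2d|\cos\alpha|\le\kappa$. Consequently $\sinh d(y,\Pi)=\cosh b\sinh(s+\kappa)$, and concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives $d(y,\Pi)\le s+\kappa+2\kappa b^2$.

The function $z\mapsto\operatorname{artanh}(z\tanh d)-zd$ vanishes at $\pm1$, and its second derivative is $O(d^3)$ on $[-1,1]$. Hence $|s-d\cos\alpha|\le Cd^3\sin^2\alpha\le C'db^2$, which completes the proof. □

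## 3. Main results

We first construct the example. Until the end of the proof of Theorem 3.1, the constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

The first lemma assembles convex functions into a bifunction. It adapts the representations of monotone operators due to Krauss [15] and Fitzpatrick [9].

**Lemma 3.1.** *Let $\{x_k\}_{k\in I}$ be a nonempty family in $\mathbb B$, and let $f_k:\mathbb B\to\mathbb R$ be convex and $\Lambda$-Lipschitz, where $\Lambda>0$. Suppose that $f_k(x_k)=0$ and $f_j(x_k)+f_k(x_j)\le0$ for all $j,k\in I$. Then there is an admissible bifunction $F$ on $\mathbb B\times\mathbb B$ with $F(x_k,\cdot)\ge f_k$ for all $k$. It is Lipschitz, skew-symmetric and concave in the first variable.*

*Proof.* With $w$ ranging over the finitely supported probability vectors on $I$, put

$$L(x,y)=\sup_w\inf_{k\in I}\Big[\sum_jw_j\big(f_j(y)-f_j(x_k)\big)-f_k(x)\Big].$$

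Taking $w$ concentrated at $i$ gives $L(x_i,y)\ge f_i(y)$. Taking $k=i$ gives $L(y,x_i)\le-f_i(y)$. In particular $L(x_i,x_i)=0$, so $L$ is finite and $\Lambda$-Lipschitz in each variable.

The function $L$ is convex in $y$, being a supremum of convex functions. It is concave in $x$, because the infimum is jointly concave in $(w,x)$. Therefore $F(x,y)=\frac12(L(x,y)-L(y,x))$ has all the stated properties, except possibly (F3).

Fix $x$ and $\lambda$. Let $Z$ be the closed hyperbolic ball of radius $3\lambda\Lambda$ about $x$, and put

$$\Psi(z,y)=\lambda F(z,y)+\tfrac12d^2(x,y)-\tfrac12d^2(x,z).$$

In the ambient Hilbert space, $Z$ is convex and weakly compact. The sublevel sets of $\Psi(z,\cdot)$ and the superlevel sets of $\Psi(\cdot,y)$ in $Z$ are closed and convex. Under these conditions, Sion's theorem [21] gives $\max_z\min_y\Psi=\min_y\max_z\Psi$ on $Z\times Z$. This value is zero by skew-symmetry.

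Choose $z\in Z$ with $\Psi(z,\cdot)\ge0$ on $Z$. From $\Psi(z,x)\ge0$ we get $d(x,z)\le2\lambda\Lambda$. So for $y\in\mathbb B$ and small $s>0$, the point $y_s=(1-s)z\oplus sy$ lies in $Z$, and

$$s\lambda F(z,y)\ge\lambda F(z,y_s)\ge\tfrac12\big(d^2(x,z)-d^2(x,y_s)\big).$$

Dividing by $s$ and letting $s\to0$ gives (2.5). □

We take $\mathbb B$ in the space $L^2([0,1],\mathbb C)$ with the real inner product $\operatorname{Re}\int x\bar y$. The operator $(Bx)(\xi)=\mathrm i\xi x(\xi)$ is skew-adjoint and has norm $1$.

**Lemma 3.2.** *Let $\theta_k>0$ and $\sum\theta_k^2\le\varepsilon$, where $\varepsilon$ is a sufficiently small absolute constant. Let $e_0$ be the constant function $1$, and let $e_k$ be the unit vector in the direction of $(1+\theta_kB)^{-1}e_{k-1}$. Then $|Be_k|\ge\frac12$. Moreover, for $i<j$ and $\phi=\sum_{i<k\le j}\arctan\theta_k$,*

$$|e_i-e_j|\le\phi,\qquad|\langle e_i,e_j\rangle|+|\langle Be_i,e_j\rangle|\le\frac C{1+\phi},\tag{3.9}$$

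$$1-\langle e_i,e_j\rangle-\frac\phi2|\langle Be_i,e_j\rangle|\ge c\min\{\phi^4,1\}.\tag{3.10}$$

*Proof.* The modulus $|e_k(\xi)|$ is proportional to $\prod_{l\le k}(1+\theta_l^2\xi^2)^{-1/2}$. Hence it equals $1+O(\varepsilon)$ and has derivative $O(\varepsilon)$. This gives $|Be_k|=3^{-1/2}+O(\varepsilon)\ge\frac12$. Since $Be_k\perp e_k$, the angle between $e_{k-1}$ and $e_k$ is at most $\arctan\theta_k$. Thus $|e_i-e_j|\le\phi$.

Put $w(\xi)=|e_i(\xi)||e_j(\xi)|$ and $\Theta(\xi)=\sum_{i<k\le j}\arctan(\theta_k\xi)$. Then

$$\int_0^1w\le1,\qquad\langle e_i,e_j\rangle=\int_0^1w\cos\Theta,\qquad\langle Be_i,e_j\rangle=-\int_0^1\xi w\sin\Theta .$$

Suppose first that $\phi\le\pi$. The second bound in (3.9) is then trivial. Since $\Theta$ is increasing and concave, $\phi\xi\le\Theta(\xi)\le\pi$. So the left side of (3.10) is at least

$$\int_0^1w\Big(1-\cos\Theta-\frac\Theta2\sin\Theta\Big).$$

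The bracket equals $2\sin\frac\Theta2\,(\sin\frac\Theta2-\frac\Theta2\cos\frac\Theta2)$, which is at least $c\Theta^4$ on $[0,\pi]$. This proves (3.10) in this case.

Now let $\phi>\pi$. We have $\Theta'=\phi(1+O(\varepsilon))$ and $\Theta''=O(\varepsilon\phi)$. Integration by parts shows that both $|\int w\cos\Theta|$ and $|\int\cos\Theta|$ are at most $(1+O(\varepsilon))/\phi$. The function $q=\phi\xi w/\Theta'$ satisfies $q(0)=0$ and $q'=1+O(\varepsilon)$. Therefore

$$\phi|\langle Be_i,e_j\rangle|=\Big|-q(1)\cos\phi+\int_0^1q'\cos\Theta\Big|\le1+\frac1\phi+O(\varepsilon).$$

This proves (3.9). It also shows that the left side of (3.10) is at least $\frac12-\frac3{2\pi}-O(\varepsilon)\ge\frac1{100}$. □

Since $S_k\le t_k^2$, we have $S_n^2\le2\sum_{k\le n}\lambda_k^2S_k\le2Q_n$. In particular, $Q_\infty<\infty$ implies $S_\infty<\infty$.

**Theorem 3.1.** *Let $R>0$ and let $\{\lambda_n\}$ be any positive sequence with $Q_\infty<\infty$. There are an admissible bifunction $F$ on $\mathbb B\times\mathbb B$ with $0\in E(\mathbb B,F)$, and a point $x_0$ with $d(x_0,0)\le R$, whose proximal sequence satisfies*

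$$\operatorname{res}(x_n)\ge c\min\{RS_\infty^{-1/2},\,Q_\infty^{-1/4}\}\qquad\text{for all }n.$$

*Here $c>0$ is absolute, and $F$ is Lipschitz, skew-symmetric and concave in the first variable. If $\sum\lambda_n=\infty$, then $d(x_n,0)\to0$.*

*Proof.* We use two small absolute constants, $\varepsilon$ and $\nu$. The constants $c,C$ in Steps 1–3 do not depend on them.

Put $\omega_0=\max\{1,1/R\}$. If the steps are multiplied by $\beta$, the sum $\sum\lambda_k^2(\omega_0+t_k)^2$ becomes at most $2\beta^2\omega_0^2S_\infty+2\beta^4Q_\infty$. This is at most $\varepsilon/4$ when $\beta$ is a small absolute multiple of the minimum in the statement. Also, $F$ with steps $\beta\lambda_k$ generates the same sequence as $\beta F$ with steps $\lambda_k$. So we may assume that

$$\sum_k\vartheta_k^2\le\varepsilon/4,\qquad\vartheta_k:=\lambda_k(\omega_0+t_k),$$

and it suffices to obtain $v_n\ge\nu/4$ for all $n$.

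*Step 1: the spiral.* Define

$$\omega_k=\omega_{k-1}+\lambda_k(1-4\vartheta_k),\qquad A_k=\omega_k^{-1}+\omega_kB,\qquad x_0=(\nu/\omega_0)e_0 .$$

Then $\omega_0+t_k/2\le\omega_k\le\omega_0+t_k$. We set

$$x_k=(1+\lambda_k'A_k)^{-1}x_{k-1},\qquad u_k=A_kx_k,\qquad r_k=|x_k|,$$

where $\lambda_k'>0$ is chosen as follows. For any choice, $r_k\le r_{k-1}\le\nu$ and $x_{k-1}-x_k=\lambda_k'u_k$. The ratio $d(x_k,x_{k-1})/|u_k|_{x_k}$ is continuous in $\lambda_k'$ and lies between $\frac34\lambda_k'$ and $\frac43\lambda_k'$. We choose $\lambda'_k\in[\frac34\lambda_k,\frac43\lambda_k]$ so that this ratio equals $\lambda_k$. Then

$$\log_{x_k}x_{k-1}=\lambda_ku_k,\qquad v_k=|u_k|_{x_k}.\tag{3.11}$$

Since $|x_{k-1}-x_k|\le3\nu\vartheta_k$, we also have $|\lambda_k'/\lambda_k-1|\le\vartheta_k$ when $\nu$ is small.

The vectors $e_k=x_k/r_k$ are those of Lemma 3.2, with

$$\theta_k=\frac{\lambda_k'\omega_k}{1+\lambda_k'/\omega_k},\qquad \lambda_k\omega_k(1-3\vartheta_k)\le\theta_k\le2\vartheta_k .$$

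Thus $\arctan\theta_k\ge\lambda_k\omega_k(1-4\vartheta_k)$, which implies

$$\omega_k^2-\omega_{k-1}^2\le2\arctan\theta_k,\qquad\lambda_k\omega_k\le2\arctan\theta_k.\tag{3.12}$$

Both $r_{k-1}/r_k=(1+\lambda_k'/\omega_k)|(1+\theta_kB)e_k|$ and $\omega_k/\omega_{k-1}$ have the form $\exp(\lambda_k/\omega_k+O(\vartheta_k^2))$. Moreover, $u_k=r_k\omega_kw_k$, where $w_k=(\omega_k^{-2}+B)e_k$ and $\frac12\le|w_k|\le\sqrt2$. For small $\varepsilon$ we conclude that

$$\nu/2\le r_k\omega_k\le2\nu,\qquad\nu/4\le v_k\le4\nu.\tag{3.13}$$

In particular $d(x_0,0)\le R$, and $x_k\to0$ if $t_k\to\infty$.

*Step 2: monotonicity with a margin.* Put $g_k(y)=\langle u_k,\log_{x_k}y\rangle_{x_k}$. In (2.8) we have $\hat u_k=(\mu_k+\omega_kB)x_k$, where $\mu_k=\gamma(x_k)^2/\omega_k$ is decreasing in $k$.

Fix $1\le i<j$ and let $\phi$ be as in Lemma 3.2. Direct expansion gives

$$\begin{aligned}\langle\hat u_i-\hat u_j,x_i-x_j\rangle={}&(r_i-r_j)(\mu_ir_i-\mu_jr_j)\\&+r_ir_j\big[(\mu_i+\mu_j)(1-\langle e_i,e_j\rangle)+(\omega_j-\omega_i)\langle Be_i,e_j\rangle\big].\end{aligned}$$

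By (3.12),

$$0\le\omega_j-\omega_i\le\frac{2\phi}{\omega_i+\omega_j}\le\frac\phi2(\mu_i+\mu_j).$$

So (3.10) bounds the expansion from below by $\mu_i[(r_i-r_j)^2+c\,r_ir_j\min\{\phi^4,1\}]$. We have $(r_i-r_j)^2+r_ir_j\ge\frac34r_i^2$ and $\mu_i\ge r_i/(2\nu)$. Hence (2.8) yields the first of the inequalities

$$g_i(x_j)+g_j(x_i)\le-\frac c\nu\,r_i^3\min\{\phi^4,1\},\qquad g_i(0)\le-\frac c\nu\,r_i^3.\tag{3.14}$$

The second follows from (2.8) and $\langle\hat u_i,x_i\rangle=\mu_ir_i^2$.

*Step 3: passing to convex functions.* Let $\Gamma_k$ be the line through $x_k$ in the direction $u_k$. By (3.9) and (3.12), $|w_k-w_l|\le4\phi$ for $i\le k,l\le j$. In the identity

$$x_i-x_j=\sum_{i<k\le j}\lambda_k'r_k\omega_k\,w_k,$$

the coefficients are positive and have sum at most $4r_i\phi$. Together with $|x_i-x_j|\le2r_i$, this gives

$$d(x_j,\Gamma_i)+d(x_i,\Gamma_j)\le Cr_i\min\{\phi^2,1\}.\tag{3.15}$$

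Next, $|g_j(y)|\le C\nu r_j$ for every $j\ge1$ and every $y\in\{0,x_1,x_2,\dots\}$. If $|y|\le r_j$, this follows from $v_j\le4\nu$. If $y=x_i$ with $i<j$, then (2.8), (3.9) and (3.13) give

$$|g_j(x_i)|\le C\nu\Big(r_j+\frac{r_i}{1+\phi}\Big),$$

and $r_i/r_j\le4\omega_j/\omega_i\le4\sqrt{1+2\phi}$ by (3.12) and (3.13).

We can therefore apply Lemma 2.4 at $x_k$, with $\kappa$ a large absolute multiple of $r_k$. By (3.14) and (3.15), the resulting functions $f_k\ge g_k$ satisfy

$$f_i(x_j)+f_j(x_i)\le\Big(C\nu-\frac c\nu\Big)r_i^3\min\{\phi^4,1\},\qquad f_i(0)\le\Big(C\nu-\frac c\nu\Big)r_i^3 .$$

Both right sides are negative for small $\nu$.

Add the point $x_\infty=0$ and the function $f_\infty=0$, and take $F$ from Lemma 3.1. Then $F(0,\cdot)\ge0$. By (3.11),

$$\lambda_kF(x_k,y)\ge\lambda_kg_k(y)=G_{x_k}[x_{k-1},y].$$

So $\{x_k\}$ is the proximal sequence of $F$, and $\operatorname{res}(x_n)\ge v_{n+1}\ge\nu/4$. □

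**Remark 3.1.** A continuous concave function is $\Delta$-upper semicontinuous. Hence this example satisfies every hypothesis of [11, Theorem 3.3] except the lower bound on the steps.

We now show that the example is optimal. From here on, $X$ is a complete CAT(−1) space, $F$ is admissible, and $\{x_n\}$ is a proximal sequence that starts within distance $R$ of a solution. The constants $C$ now depend only on $R$.

**Lemma 3.3.** *Let $y_j=J_\mu^jy_0$, let $q\ge1$ and $N\ge2q$ be integers, and put $h=q\mu$. Let $z\in K$ and $w=\operatorname{res}(z)$, and suppose that $\Lambda:=2d(y_0,z)+hw\le4R$. Then*

$$\Phi(y_N,h)\le C\big(hw+\Lambda^{1/2}(q/N)^{1/4}\big).$$

*Proof.* Put $z_j=J_\mu^jz$ and $\rho_j=d(y_j,z_j)$. The sequence $\{\rho_j\}$ is nonincreasing. If $|i-j|\le q$, then $d(z_i,z_j)\le hw$, so $d(y_i,y_j)$ and $d(y_i,z_j)$ are at most $\Lambda$.

Let $m_j$ be the midpoint of $[y_j,z_j]$. Put $s_j=d(y_{j-1},y_j)$, $s_j'=d(z_{j-1},z_j)$ and

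$$b_{ij}=\tfrac12\big(d^2(y_i,y_j)+d^2(y_i,z_j)\big),\qquad D_{ij}=D(y_i;y_j,z_j).$$

By (F1) and (F2), $2F(y_i,m_j)+F(y_j,y_i)+F(z_j,y_i)\le0$. Applying (2.6) to each term, and then (2.4), we obtain

$$D_{i-1,j}-D_{ij}\le b_{i-1,j}+b_{i,j-1}-2b_{ij}-s_i^2-\tfrac12\big(s_j^2+(s_j')^2\big)\le b_{i-1,j-1}-b_{ij}.$$

The last expression is nonnegative by Lemma 2.1, and $D_{jj}=0$. So for $j\ge q$ and $j-q\le i\le j$,

$$D_{ij}\le E_j:=\sum_{l=0}^{q-1}(b_{j-l-1,j-1}-b_{j-l,j})+\rho_{j-q}^2-\rho_j^2 .$$

Telescoping gives $\sum_{j=q}^NE_j\le2q\Lambda^2$. Fix $j\in[q,N]$ with $E_j\le4\Lambda^2q/N$.

Put $\zeta=hw+\sqrt{E_j}$ and $\delta=\max_{j-q\le i\le j}d(y_i,y_j)$. For $j-q\le i\le j$ we have $|d(y_i,z_j)-\rho_j|\le\zeta$, and hence $\delta\le2\rho_j+\zeta$. By Lemma 2.1(1), $s_i\le\zeta$ for $j-q<i\le j$.

If $\delta>20\zeta$, there is therefore an index $i$ in this range with $\delta/4\le d(y_i,y_j)\le3\delta/10$. For the triangle $y_i,y_j,z_j$, all four factors in Lemma 2.3 are at least $\delta/5$, so $\delta^4\le CE_j$. Since $E_j\le 32R^2$, in either case

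$$\delta\le C\big(hw+E_j^{1/4}\big).$$

Finally, let $p=J_hy_{j-q}$. For $j-q<i\le j$, (2.6) gives

$$2\mu F(p,y_i)\ge\frac{d^2(p,y_{j-q})-4\delta^2}q,\qquad2\mu F(y_i,p)\ge d^2(y_i,p)-d^2(y_{i-1},p).$$

Summing these and using (F1), we get $d(y_j,p)\le2\delta$. Then $h\operatorname{res}(p)\le d(p,y_{j-q})\le3\delta$. Thus $\Phi(y_N,h)\le\Phi(y_j,h)\le5\delta$. □

**Proposition 3.1.** *There is $M>0$, depending only on $R$, such that for arbitrary step sizes*

$$\Phi(x_n,h)\le M\sqrt{h/t_n}\qquad(n\ge1,\ h>0).$$

*Proof.* Fix $n$, and let $M_*$ be the supremum of $\Phi(x_k,h)\sqrt{t_k/h}$ over $1\le k\le n$ and $h>0$. It is finite, because

$$\Phi(x_k,h)\le\min\{R,hv_k\}\le\sqrt{Rhv_k}.$$

Fix $k$, $h$ and $\varepsilon\in(0,\frac12]$. Put $t=t_k$, and let $m$ be the first index with $t_m\ge t/2$. Then $\Phi(x_l,H)\le M_*\sqrt{2H/t}$ for $m\le l\le k$ and $H>0$.

*Case 1: $\lambda_m\ge t/4$ or $h\ge\varepsilon^5t/64$.* In the former case, $v_k\le4R/t$ by (1.2). In both cases, $\Phi(x_k,h)\le8R\varepsilon^{-5/2}\sqrt{h/t}$.

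*Case 2: $S_k-S_m\ge(h/\varepsilon)^2$.* By Lemma 2.2(1),

$$\Phi(x_k,h)\le hv_k\le\varepsilon\Phi(x_m,h/\varepsilon)\le M_*\sqrt{2\varepsilon h/t}.$$

*Case 3: neither of these holds.* Then $t_k-t_m\ge t/4$. Split the steps $\lambda_{m+1},\dots,\lambda_k$ into consecutive groups, closing a group as soon as its sum of squares exceeds $(\varepsilon h)^2$. There are at most $2\varepsilon^{-4}$ groups, so one of them has sum at least $\varepsilon^4t/8$. Delete its last step, which is at most $h/\varepsilon$. This leaves indices $m\le a<b\le k$ with

$$S_b-S_a\le(\varepsilon h)^2,\qquad T:=t_b-t_a\ge\varepsilon^4t/16\ge4h.$$

Choose $N$ so large that $\mu=T/N$ satisfies $N\mu^2\le(\varepsilon h)^2$. Put $q=\lceil h/\mu\rceil$ and $y_j=J_\mu^jx_a$. Then $h\le q\mu\le2h$ and $N\ge2q$. By Lemma 2.2(3), $d(x_b,y_N)\le2\Phi(x_a,\varepsilon h)$.

Let $\Phi_0=\Phi(x_a,h/\varepsilon)\le R$. If $\Phi_0=0$, then $\Phi(x_k,h)=0$. Otherwise, apply Lemma 3.3 with a point $z$ such that $d(x_a,z)+(h/\varepsilon)\operatorname{res}(z)\le2\Phi_0$. We obtain

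$$\begin{aligned}\Phi(x_k,h)\le\Phi(x_b,h)&\le2\Phi(x_a,\varepsilon h)+C\big(\varepsilon\Phi_0+\Phi_0^{1/2}(h/T)^{1/4}\big)\\&\le C\big(\sqrt\varepsilon M_*+\varepsilon^{-5/4}\sqrt{M_*}\big)\sqrt{h/t}.\end{aligned}$$

The three cases give $M_*\le C\big(\sqrt\varepsilon M_*+\varepsilon^{-5/4}\sqrt{M_*}+\varepsilon^{-5/2}\big)$. Choosing $\varepsilon$ with $C\sqrt\varepsilon\le\frac12$ bounds $M_*$ in terms of $R$. □

**Remark 3.2.** By Lemma 2.1, $d(x_n,J_1x_n)\le2\Phi(x_n,1)$, and this tends to zero if $t_n\to\infty$. The map $J_1$ is nonexpansive with fixed point set $E(K,F)$, and $\{x_n\}$ is Fejér monotone with respect to this set. Hence $\{x_n\}$ is $\Delta$-convergent to a solution whenever $\sum\lambda_n=\infty$. By Theorem 3.1, this does not force the residual to vanish.

The next lemma says that a proximal polygon which loses little speed is nearly straight on a long scale. Put $\eta_0=1/1152$.

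**Lemma 3.4.** *Let $m\le l<n$, $\sigma=\sqrt{S_n-S_l}$ and $V=v_{m+1}>0$. Suppose that $\lambda_k\le3\sigma$ for $m<k\le n$, and that $v_n^2\ge(1-\eta)V^2$ with $0<\eta\le\eta_0$. Then there is*

$$H\ge\min\Big\{\frac\sigma{140\sqrt\eta},\ \frac{t_l-t_m}4\Big\}$$

*such that $t+H\le t_n$ and $d(x(t),x(t+H))\ge VH/2$ for all $t\in[t_m,\frac12(t_m+t_l)]$.*

*Proof. Step 1: one nearly straight arc.* For $l\le i\le j\le n$, put $\tau_{ij}=t_j-t_i$ and

$$\psi_{ij}=\tau_{ij}^3-3\tau_{ij}(2S_n-S_i-S_j)+2\sum_{i<k\le j}\lambda_k^3,$$

$$g_{ij}=d^2(x_i,x_j)-v_n^2\tau_{ij}^2+\frac{\eta V^2}\sigma\psi_{ij}.$$

Take $\mu_j=\lambda_j$ in (2.7). Direct calculation gives $\mathcal L\psi=0$ and $\mathcal L(\tau^2)_{ij}=\lambda_i+\lambda_j$. Hence $\mathcal Lg_{ij}\ge0$ for $l<i<j\le n$. Also $g_{ii}=0$ and $g_{n-1,n}=0$.

If $l<i<j$ and $g_{ij}\ge0$, then one of $g_{i-1,j}$ and $g_{i,j-1}$ is nonnegative. When $j=i+1$, the first one is. So there is a lattice path from $(n-1,n)$ to the line $i=l$ along which $i<j$ and $g\ge0$.

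At the end of this path, $\psi\le3\tau(\tau^2-\sigma^2)$. Thus $0\le\tau+3(\tau^2-\sigma^2)/\sigma$, which forces $\tau\ge\sigma/2$. Along the path, $\tau$ starts at $\lambda_n\le\sigma$ and changes by at most $\sigma$ at each move. So some pair $(i,j)$ on it has $h:=\tau_{ij}\in[\sigma/2,3\sigma/2]$. Put $t^*=t_i\ge t_l$. Since $g_{ij}\ge0$ and $\psi_{ij}\le3h^3$,

$$d^2(x(t^*),x(t^*+h))\ge(1-6\eta)V^2h^2.\tag{3.16}$$

*Step 2: moving the arc backwards.* Let $t\in[t_{i-1},t_i)$, for any $i$, and put $\alpha=t_i-t$. The tangent space product is positively homogeneous, so (2.5) gives $x_i=J_\alpha x(t)$. By (2.6) and (CN), for fixed $y\in K$ the right derivative of $\frac12d^2(x(t),y)$ is at most $F(x_i,y)-\alpha v_i^2$.

Now let $t_m\le t<t^*$, $t+h\in[t_{j-1},t_j)$ and $\alpha'=t_j-t-h$. Vary the two endpoints of the arc one at a time. Each time, use (2.4) to replace the other endpoint by $x_j$ or $x_i$, respectively. The upper right derivative of $\frac12d^2(x(t),x(t+h))$ is then at most

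$$\big[F(x_i,x_j)-\alpha v_i^2+\alpha'v_iv_j\big]+\big[F(x_j,x_i)-\alpha'v_j^2+\alpha v_iv_j\big].$$

By (F1), this is at most $(v_i-v_j)(\alpha'v_j-\alpha v_i)\le3\sigma V(v_i-v_j)$.

Here $v_i-v_j$ is the difference between the speeds at times $t$ and $t+h$. Its integral over any subinterval of $[t_m,t^*]$ is at most $h(V-v_n)\le\eta Vh$. Since $\sigma\le2h$, (3.16) implies

$$d^2(x(t),x(t+h))\ge(1-18\eta)V^2h^2\qquad(t_m\le t\le t^*).\tag{3.17}$$

*Step 3: joining the arcs.* Put $\zeta=\sqrt{18\eta}\le\frac18$ and $\ell=Vh/2$. Let $N\ge2$ be the largest integer with

$$N\zeta\le\tfrac14\quad\text{and}\quad\tfrac12(t_m+t_l)+Nh/2\le t^*+h,$$

and put $H=Nh/2$. The integer $2N$ violates one of these conditions, which gives the stated lower bound on $H$.

Fix $t$ as in the statement, and put $y_k=x(t+kh/2)$ and $d_k=d(y_0,y_k)$. By (3.17) and (CN), for $0<k<N$ the point $y_k$ is within $\zeta\ell$ of the midpoint of $[y_{k-1},y_{k+1}]$. Convexity of the distance gives $d_{k+1}-2d_k+d_{k-1}\ge-2\zeta\ell$. Also $d_1\ge d_2-\ell\ge\frac34\ell$. Therefore

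$$d_N\ge Nd_1-N(N-1)\zeta\ell\ge N\ell/2=VH/2.\qquad\square$$

**Theorem 3.2.** *Let $X$ be a complete CAT(−1) space, let $F$ be admissible, and let $x_0$ lie within distance $R$ of a point of $E(K,F)$. For arbitrary positive step sizes and all $n\ge1$,*

$$\operatorname{res}(x_n)\le v_n\le C\,Q_n^{-1/4},$$

*where $C$ depends only on $R$.*

*Proof.* Assume $v_n>0$ and put $T_0=(4R+14M)/v_n$. By (1.2), $\lambda_k\le R/v_k\le T_0/4$ for $k\le n$. For $p\ge0$, let $n_p$ be the largest $k\le n$ with $t_k\le2^pT_0$. For $p\ge1$, put

$$\sigma_p=\sqrt{S_{n_p}-S_{n_{p-1}}},\qquad q_p=(2^pT_0\sigma_p)^2 .$$

Then $Q_n\le T_0^4+\sum_{p\ge1}q_p$ and $q_1\le16T_0^4$. It suffices to prove that

$$q_p\le\tfrac49q_{p-1}+C\big(v_{n_p}^{-4}-v_{n_{p-2}}^{-4}\big)\qquad(p\ge2),\tag{3.18}$$

since summation then gives $Q_n\le Cv_n^{-4}$.

Inequality (3.18) is clear if $\sigma_{p-1}\ge3\sigma_p$. Suppose that $\sigma_{p-1}<3\sigma_p$, and put

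$$m=n_{p-2},\quad l=n_{p-1},\quad T=2^{p-2}T_0,\quad V=v_{m+1},\quad v=v_{n_p},\quad\eta_p=1-v^2/V^2 .$$

Since $l<n$, we have $\frac34T\le t_m\le T$ and $t_l\ge\frac74T$. Moreover, $\eta_pv^{-4}\le v^{-4}-V^{-4}\le v^{-4}-v_m^{-4}$. So (3.18) follows once we show that

$$v^4T^2\sigma_p^2\le C\eta_p.\tag{3.19}$$

Lemma 2.2(1) and Proposition 3.1 give $v\sigma_p\le M\sqrt{\sigma_p/T}$. This proves (3.19) when $\eta_p\ge\eta_0$.

Otherwise, apply Lemma 3.4 to the indices $m,l,n_p$ with any $\eta\in(\eta_p,\eta_0]$. By Lemma 2.2(2) and Proposition 3.1,

$$VH/2\le2\Phi(x_m,H)\le3M\sqrt{H/T}.$$

Thus $V^2HT\le36M^2$. As $VT\ge14M$, we get $H<3T/16\le(t_l-t_m)/4$. Consequently,

$$H\ge\frac{\sigma_p}{140\sqrt\eta}.\tag{3.20}$$

Hence $V^4T^2\sigma_p^2\le C\eta$. Letting $\eta$ decrease to $\eta_p$ proves (3.19). □

**Corollary 3.1.** *Fix positive step sizes $\{\lambda_n\}$. Let $W_n(R)$ be the supremum of $\operatorname{res}(x_n)$ over all complete CAT(−1) spaces, all admissible bifunctions, and all starting points within distance $R$ of a solution. Then*

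$$c\min\{RS_n^{-1/2},Q_n^{-1/4}\}\le W_n(R)\le C\min\{RS_n^{-1/2},Q_n^{-1/4}\},$$

*where $c>0$ is absolute and $C$ depends only on $\max\{R,1\}$. For fixed $R$, both sides have order $Q_n^{-1/4}$.*

*Moreover, $\operatorname{res}(x_n)\to0$ for every solvable admissible problem in a complete CAT(−1) space, and every starting point, if and only if*

$$\sum_{n=1}^\infty\lambda_n^2(\lambda_1+\dots+\lambda_n)^2=\infty .$$

*Proof.* The upper bound follows from (1.2) and Theorem 3.2. For the lower bound, continue $\lambda_1,\dots,\lambda_n$ by steps so small that $S_\infty\le2S_n$ and $Q_\infty\le2Q_n$, and apply Theorem 3.1. The order for fixed $R$ follows from $S_n^2\le2Q_n$. The last assertion is immediate from Theorems 3.1 and 3.2. □

**Example 3.1.** Let $\lambda_n=n^{-a}$ with $0\le a\le1$, and fix $R$. Corollary 3.1 gives the following orders.

| Exponent | Order of $W_n(R)$ |
|---|---|
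| $0\le a<3/4$ | $n^{a-3/4}$ |
| $a=3/4$ | $(\log n)^{-1/4}$ |
| $3/4<a\le1$ | $1$ |

On the other hand, every positive sequence with divergent sum has a rearrangement with $Q_\infty=\infty$. Hold back the first unused term $\lambda$, use other terms until the elapsed time exceeds $1/\lambda$, then insert $\lambda$, and repeat. Thus the steps $1/n$ do not guarantee a vanishing residual in their natural order, but they do after a permutation.

**Example 3.2.** Condition (F2), which is not assumed in [11], cannot be omitted from Theorem 3.2. In the Klein disc in $\mathbb C$, let $K=\{|x|\le\frac12\}$ and $F(x,y)=\langle\mathrm i\omega x,\log_xy\rangle_x$. By (2.8), $F$ is skew-symmetric. The argument for (3.11) gives (F3), with $J_\lambda x=(1+\mathrm i\lambda'\omega)^{-1}x$ for some $\lambda'\le\frac43\lambda$. If $S_\infty<\infty$ and $\omega=S_\infty^{-1/2}$, then

$$\operatorname{res}(x_n)\ge\omega|x_{n+1}|\ge e^{-1}|x_0|S_\infty^{-1/2}\qquad\text{for all }n.$$

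So without (F2), the exact condition is $\sum\lambda_n^2=\infty$, even in the hyperbolic plane.

Our last result shows that Theorem 3.1 needs infinitely many dimensions.

**Theorem 3.3.** *Let $X$ be a finite dimensional real hyperbolic space, and let $F$ be admissible with $E(K,F)\ne\emptyset$. If $\sum\lambda_n^{4/3}=\infty$, then $\operatorname{res}(x_n)\to0$.*

*Proof.* Suppose that $v_\infty:=\lim v_n>0$. Then $S_\infty<\infty$ by (1.2). Since $t_n\to\infty$, Remark 3.2 shows that $\{x_n\}$ converges. We use the Klein model centred at its limit.

Put $u_k=\lambda_k^{-1}\log_{x_k}x_{k-1}$, and let $U$ be the compact set of cluster points of $\{u_k\}$. It is also the cluster set of $\{\hat u_k\}$, and of $-\dot x(t)$ as $t\to\infty$.

Consider the distribution of $-\dot x(t)$ for $t$ uniform in $[0,T]$. Every weak limit of these measures, as $T\to\infty$, is supported on $U$ and has mean zero. So $0\in\operatorname{conv}U$, and each such limit is carried by the face of $\operatorname{conv}U$ that contains $0$ in its relative interior. Let $P$ be the orthogonal projection onto the span of this face. Then

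$$\int_0^T|(1-P)\dot x(t)|\,dt=o(T).\tag{3.21}$$

By (F1), (2.5) and (2.8), $\langle\hat u_k-\hat u_j,x_k-x_j\rangle\ge0$. Letting $j\to\infty$ along subsequences, we find $c_0>0$ with

$$\langle\hat u_k,x_k\rangle\ge\max_{u\in U}\langle u,x_k\rangle\ge c_0|Px_k|.$$

By (2.3) and (2.8), $\lambda_k\langle\hat u_k,x_k\rangle\le d^2(x_{k-1},0)-d^2(x_k,0)$ for large $k$. Thus $\sum\lambda_k|Px_k|<\infty$. Together with $S_\infty<\infty$, this gives

$$\int_0^\infty|Px(t)|\,dt<\infty.\tag{3.22}$$

Divide the whole sequence into blocks as in the proof of Theorem 3.2, with $T_0=(4R+14M)/v_\infty$. For $p\ge2$, write $T_p=2^{p-2}T_0$ and $\eta_p'=\eta_p+2^{-p}$. Since $v_\infty>0$, we have $\sum\eta_p'<\infty$.

Let $\mathcal P$ be the set of sufficiently large $p$ with $\sigma_{p-1}<3\sigma_p$. For $p\in\mathcal P$, Lemma 3.4 and (3.20) give a number $H_p\ge\sigma_p/(140\sqrt{\eta_p'})$ such that

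$$|x(t+H_p)-x(t)|\ge v_\infty H_p/3$$

on an interval of length at least $3T_p/8$. On this interval, both $t$ and $t+H_p$ lie in $[\frac34T_p,4T_p]$. Integrating and using (3.21), we get

$$2\int_{3T_p/4}^{4T_p}|Px(t)|\,dt\ge\Big(\frac{v_\infty}8-o(1)\Big)T_pH_p .$$

By (3.22), $\sum_{p\in\mathcal P}T_p\sigma_p/\sqrt{\eta_p'}<\infty$. Hölder's inequality then gives $\sum_{p\in\mathcal P}(T_p\sigma_p)^{2/3}<\infty$.

For large $p\notin\mathcal P$ we have $T_p\sigma_p\le\frac23T_{p-1}\sigma_{p-1}$, so the sum over all $p$ is finite as well. By Hölder's inequality again,

$$\sum_{n_{p-1}<k\le n_p}\lambda_k^{4/3}\le(4T_p\sigma_p)^{2/3}.$$

Hence $\sum\lambda_k^{4/3}<\infty$, a contradiction. □

**Remark 3.3.** For $\lambda_n=n^{-3/4}(\log(n+1))^{-1/2}$ we have $Q_\infty<\infty$ and $\sum\lambda_n^{4/3}=\infty$. With these steps, the residual vanishes for every solvable admissible problem in every finite dimensional real hyperbolic space, but not for the problem of Theorem 3.1.

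## Conclusion and remarks

For solvable admissible problems in complete CAT(−1) spaces, the quantity $Q_n$ determines the worst residual for every choice of step sizes, up to constants depending on the initial distance. The lower bound on the steps, used in [11] to make the residual vanish, can be replaced in this class by $Q_n\to\infty$ and by nothing weaker.

Two questions are left open. We have not determined the best dependence on $R$ for large $R$. We also do not know the exact step size condition in a fixed finite dimension, where Theorem 3.3 gives only a sufficient one.
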